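\documentclass[a4paper,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Adaptive Composition of Sibson's $\alpha$-Mutual Information for Log-Concave Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sibson's $\alpha$-mutual information gives generalization bounds with exponential tails, but using it in adaptive data analysis requires a composition theorem. We prove one for algorithms whose likelihood is log-concave in a vector statistic of the data, such as the empirical distribution. Each algorithm has a cost, the costs add under adaptive composition, and their sum times $\alpha/(\alpha-1)$ bounds the information of order $\alpha$. The data range over a finite set and need not be independent. For noise added to linear queries we prove a converse with the same constant: a cost proportional to the noise's Fisher information is valid, at all orders and for adaptively chosen noise levels, exactly when the log-moment generating function of the statistic has a smooth majorant. As an application, we determine up to constant factors the number of samples needed for $k$ adaptive statistical queries when the sample consists of unknown independent clusters of size at most $w\ge2$. For error $\eta\le1/200$ and failure probability $\delta\le1/100$, over arbitrary finite domains, it is $\Theta(w(\sqrt k+\log(1/\delta))/\eta^2)$. The lower bound applies to every mechanism. It shows that the rate $\sqrt k/\eta$, recently attained for independent samples, is impossible already for dependent pairs.
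\end{abstract}

\section{Introduction}
Let $S$ be a data set and let $Y^k=(Y_1,\ldots,Y_k)$ be the outputs of $k$ algorithms run on $S$, each chosen in view of the earlier outputs. For an order $\alpha>1$, we look for inequalities of the form
\begin{equation}\label{goal}
I_\alpha(S;Y^k)\le\frac{\alpha}{\alpha-1}\sum_{t=1}^k c_t .
\end{equation}
Here $I_\alpha$ is Sibson's mutual information. The cost $c_t$ should depend only on the $t$-th algorithm and on the law of $S$, and it should become small when the sample is large. Esposito, Gastpar and Issa \cite{EGI} showed that $I_\alpha$ controls the probability of every event selected from the outputs, so \eqref{goal} would validate any test that an analyst decides to run at the end. They left adaptive composition open for finite $\alpha$; it was known for maximal leakage, the case $\alpha=\infty$ \cite{ITW}. Conditional versions of $I_\alpha$ \cite{cond} and repeated uses of a fixed channel \cite{WWIS} have been studied since. The later treatment \cite{var} still records the absence of adaptive composition bounds.

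The two obvious costs are unsuitable. The information of the $t$-th algorithm under the law of $S$ is too small by an exponential factor (Remark~\ref{naive}). Its maximum over all input laws ignores the concentration of the data, and for a noisy average it does not decrease with the sample size.

Other measures have been used instead. Differential privacy supports about $n^2$ statistical queries on $n$ independent samples \cite{DFHPRR,BNSSSU,DK}. Shannon's information does so in expectation \cite{RZ,FS,Blanc}. Approximate max-information handles arbitrary tests on independent samples \cite{RRST,LCZ}, but its bounds for approximately private algorithms can fail after a short message about the data has been released \cite{RRST}. For dependent samples, the available guarantees require a particular weak dependence or support only about $n$ queries \cite{KSS,RCS}. Most recently, Gribelyuk et al.\ \cite{Grib} answered $k$ queries to error $\eta$ with $(\sqrt k/\eta+1/\eta^2)\operatorname{polylog}(k/\eta\delta)$ independent samples, where $\delta$ is the failure probability.

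This paper contains three results.
\begin{itemize}
\item Theorem~\ref{comp} proves \eqref{goal} for algorithms with a log-concave likelihood, under any data law on a finite set. It covers noisy averages, noisy gradient steps, Gibbs algorithms and subsampling. These may be interleaved in any order with arbitrary algorithms, which are charged their maximal leakage.
\item Theorem~\ref{char} identifies the best cost per unit of Fisher information for noisy linear queries, for every such data law and every set of queries. The converse concerns costs that are valid at arbitrarily large orders and for adaptively chosen noise levels.
\item Theorem~\ref{tight} shows that the resulting sample complexity is optimal among all mechanisms, up to a constant factor, when the sample may contain dependent pairs at unknown positions.
\end{itemize}

\section{Background And Definitions}
Logarithms are natural, $\alpha\in(1,\infty)$, and $\gamma=\alpha/(\alpha-1)$. The data $S$ take finitely many values; no upper bound depends on their number. Choices made by an analyst are measurable functions of the earlier outputs. Randomized analysts are handled by conditioning on their coins.

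\subsection{Sibson's $\alpha$-Mutual Information}
An algorithm is a family of probability densities $W(y|s)$ with respect to a $\sigma$-finite measure $dy$. We write $\|F\|_\alpha=(\E F^\alpha)^{1/\alpha}$, the expectation being over $S$.

\begin{dfn}[\cite{Verdu}]
Sibson's information of order $\alpha$ between the input and the output of $W$ is
\begin{equation}\label{sibson}
I_\alpha(S;Y)=\gamma\log\int\|W(y|S)\|_\alpha\,dy .
\end{equation}
\end{dfn}
Post-processing cannot increase it. As $\alpha\to\infty$ it tends to the maximal leakage $\mathcal L=\log\int\max_sW(y|s)\,dy$, where $s$ runs over the possible inputs \cite{IWK}. By \cite[Corollary 2]{EGI}, an event $E$ with fibers $E_y=\{s:(s,y)\in E\}$ satisfies
\begin{equation}\label{egi}
\Pb((S,Y)\in E)\le\Big(e^{I_\alpha(S;Y)}\sup_y\Pb(S\in E_y)\Big)^{1/\gamma}.
\end{equation}

\subsection{Adaptive Data Analysis}
Let $P$ be a distribution on a finite set $\Z$. For a distribution $\nu$ and a function $g$ on $\Z$, write $\nu g=\sum_z\nu(z)g(z)$. A \emph{statistical query} is a function $q:\Z\to[0,1]$. A mechanism holds $S=(Z_1,\ldots,Z_n)$, where each $Z_i$ has law $P$, and gives answers $a_t$ to adaptively chosen queries $q_t$. It is \emph{$(\eta,\delta)$-accurate} for $k$ queries if $\Pb(\max_{t\le k}|a_t-Pq_t|>\eta)\le\delta$ for every analyst. The analyst may know the law of $S$; the mechanism does not.

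We replace independence by the inequality from which Chernoff bounds are derived.

\begin{dfn}
A random distribution $\nu$ on $\Z$ has \emph{effective size} $m>0$ around $P$ if
\begin{equation}\label{eff}
\E\,e^{m\,\nu g}\le(Pe^g)^m\qquad\text{for all }g:\Z\to\R .
\end{equation}
A sample with marginals $P$ is \emph{$w$-clustered} if its positions can be partitioned into mutually independent groups of size at most $w$.
\end{dfn}

Differentiating \eqref{eff} at $g=0$ gives $\E\nu=P$. The following examples use the averaging argument of Hoeffding \cite{Hoeff}.
\begin{enumerate}
\item The empirical distribution of a $w$-clustered sample has effective size $n/w$. Indeed, H\"older's inequality gives $\E\prod_{i\in B}e^{g(Z_i)/w}\le(Pe^g)^{|B|/w}$ for each group $B$.
\item If any $m$ of the $Z_i$ are independent, the empirical distribution has effective size $m$. It is the average of the empirical distributions of the subsets of size $m$, so Jensen's inequality applies.
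\item For an i.i.d.\ sample, the empirical distribution of the $w$-tuples with distinct indices has effective size $\lfloor n/w\rfloor$ around $P^w$. Here one averages over all choices of $\lfloor n/w\rfloor$ disjoint tuples.
\end{enumerate}

\section{Main Results}
Fix a statistic $X=X(S)$ with values in a compact convex set $\C\subset\R^d$, and let $\psi(\theta)=\log\E e^{\ip\theta X}$. A \emph{majorant} is a convex function $\Psi:\R^d\to\R$ with $\Psi\ge\psi$ and $\Psi(0)=0$. Given a majorant with convex conjugate $\Psi^*$, set
\[
D_\theta(x)=\Psi^*(x)+\Psi(\theta)-\ip\theta x\in[0,\infty],\qquad
M_\theta(f)=\sup_{x\in\C}f(x)\,e^{-D_\theta(x)/\alpha}.
\]

\begin{dfn}
A \emph{log-concave kernel} is a function $K(y|x)\ge0$ that is measurable in $y$, and continuous and log-concave in $x\in\C$. It need not be normalized. Put
\begin{equation}\label{cost}
\Lambda_\alpha(K)=\sup_{\theta\in\R^d}\log\int M_\theta\big(K(y|\cdot)\big)\,dy .
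\end{equation}
An algorithm $W$ has \emph{cost at most $c$} if $W(y|s)\le K(y|X(s))$ for all $y,s$, for some log-concave kernel with $\Lambda_\alpha(K)\le c$.
\end{dfn}

The integrand in \eqref{cost} is measurable because $M_\theta$ is continuous in the uniform norm. The kernel $K(y|x)=\max_sW(y|s)$ shows that every algorithm has cost at most its maximal leakage. In general, \eqref{cost} is a maximal leakage in which unlikely inputs are discounted. Integrals of this kind normalize the ``luckiness'' codes of \cite{Grun}.

\begin{theorem}\label{comp}
Fix a majorant and an order $\alpha>1$. Suppose that, after each history $y^{t-1}$, the $t$-th algorithm has cost at most $c_t(y^{t-1})$, with kernels and costs measurable in the history. Then the density $W(y^k|s)$ of the whole interaction satisfies
\begin{equation}\label{pathwise}
\int\|W(y^k|S)\|_\alpha\,\exp\Big(-\sum_{t=1}^kc_t(y^{t-1})\Big)\,dy^k\le1 .
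\end{equation}
In particular, if $\sum_tc_t\le c$ along every history, then $I_\alpha(S;Y^k)\le\gamma c$.
\end{theorem}

The conditional law of $X$ given a history can be complicated. The proof never describes it, and only keeps an exponential tilt that dominates it. The next lemma is a form of the Pythagorean inequality for information projections, as used in Csisz\'ar's bound for convex events \cite{Csi}.

\begin{lemma}\label{tilt}
Let $f:\C\to[0,\infty)$ be continuous and log-concave, let $\theta\in\R^d$, and let $A>M_\theta(f)$. There is $\theta'\in\R^d$ such that
\begin{equation}\label{dom}
f(x)^\alpha\,e^{\ip\theta x-\Psi(\theta)}\le A^\alpha\,e^{\ip{\theta'}x-\Psi(\theta')}\qquad\text{for all }x\in\C .
\end{equation}
\end{lemma}
\begin{proof}
We may assume $f\not\equiv0$. Let $u(x)=-\alpha\log f(x)-\ip\theta x+\Psi(\theta)$ on $\C$, and $u=+\infty$ elsewhere. This function is closed, proper and convex. Since $\Psi$ is finite everywhere, Fenchel's duality theorem \cite[Theorem 31.1]{Rock} gives
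\[
\sup_{\theta'}\inf_x\big[u(x)+\ip{\theta'}x-\Psi(\theta')\big]
=\inf_x\big[u(x)+\Psi^*(x)\big]=-\alpha\log M_\theta(f).
\]
Choose $\theta'$ for which the inner infimum exceeds $-\alpha\log A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{comp}]
Apply Lemma~\ref{tilt} with $\theta=0$. Taking expectations in \eqref{dom} gives $\E f(X)^\alpha\le A^\alpha e^{\psi(\theta')-\Psi(\theta')}\le A^\alpha$. Hence
\begin{equation}\label{normbound}
\|f(X)\|_\alpha\le M_0(f).
\end{equation}
Multiplying \eqref{dom} instead by $g(x)^\alpha e^{-\Psi^*(x)}$ gives $M_0(fg)\le A\,M_{\theta'}(g)$ for every $g\ge0$. The vector $\theta'$ does not depend on $g$. We may therefore take $g=K(y|\cdot)$, integrate in $y$, and let $A\downarrow M_0(f)$. For every kernel with $\Lambda_\alpha(K)\le c$ this yields
\begin{equation}\label{step}
\int M_0\big(f\,K(y|\cdot)\big)\,dy\le e^{c}M_0(f).
\end{equation}

Let $f_{y^t}$ be the product of the first $t$ kernels along the history $y^t$. It is continuous and log-concave on $\C$. By \eqref{step} and Tonelli's theorem, the numbers
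\[
\int M_0(f_{y^t})\exp\Big(-\sum_{j\le t}c_j(y^{j-1})\Big)\,dy^t
\]
do not increase with $t$. At $t=0$ the value is $M_0(1)\le1$. Finally, $\|W(y^k|S)\|_\alpha\le\|f_{y^k}(X)\|_\alpha\le M_0(f_{y^k})$ by \eqref{normbound}. This proves \eqref{pathwise}, and the last claim follows from \eqref{sibson}.
\end{proof}

\begin{remark}\label{naive}
The information under the law of $S$ cannot serve as a cost for general algorithms. Let $S$ be a uniform string of $2^{k-1}$ bits, and begin by releasing its first bit. Once a prefix of length $T$ is known, run the algorithm that outputs the next $T$ bits if its input has that prefix, and a blank otherwise. On a uniform input this algorithm has $I_2=2\log(1+\sqrt{1-2^{-T}})\le\log4$. Yet $k$ steps reveal all $2^{k-1}$ bits.
\end{remark}

We now turn to noise addition, where Theorem~\ref{comp} has a converse. Call a density $p$ on $\R$ \emph{admissible} if it is continuous, even and log-concave, with finite Fisher information $J(p)=\int_{\{p>0\}}p'^2/p$. Given a set of queries $\Q\subset\R^d$, the analyst chooses in each round $q_t\in\Q$ and an admissible $p_t$. It then observes $Y_t=\ip{q_t}X+\xi_t$, where $\xi_t$ is fresh noise with density $p_t$.

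\begin{theorem}\label{char}
For every law of $S$, every $\Q\subset\R^d$ and every $\sigma>0$, the following are equivalent.
\begin{enumerate}
\item[(i)] There is a majorant $\Psi$ such that $a\mapsto\Psi(\theta+aq)-\sigma^2a^2/2$ is concave for all $\theta\in\R^d$ and $q\in\Q$.
\item[(ii)] For every $\alpha>1$, every $k$ and every analyst, \eqref{pathwise} holds with $c_t=\alpha\sigma^2J(p_t)/2$.
\item[(iii)] Statement (ii) holds for Gaussian noise, for a sequence of orders tending to infinity.
\end{enumerate}
Under these conditions, an analyst with $\sum_tJ(p_t)\le\mathcal J$ along every history obtains $I_\alpha(S;Y^k)\le\gamma\alpha\sigma^2\mathcal J/2$.
\end{theorem}

\begin{lemma}\label{env}
Let $p$ be admissible, $v>0$, and $\bar p(y)=\sup_up(y-u)e^{-u^2/(2v)}$. Then $\int\bar p\le1+vJ(p)/2$.
\end{lemma}
\begin{proof}
For $0<\ell<p(0)$, let $x=x(\ell)$ be the positive solution of $p(x)=\ell$. Let $b=b(\ell)>0$ be the right derivative of $-\log p$ at $x$. Log-concavity gives $p(z)\le\ell e^{-b(z-x)}$ for all $z$, and so $\bar p(y)\le\ell e^{-b(y-x-bv/2)}$. By symmetry, $\{\bar p>\ell\}$ has length at most $2x+bv$. Since $\bar p\le p(0)$, the substitution $\ell=p(x)$ gives
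\[
\int\bar p\le\int_0^{p(0)}\big(2x(\ell)+v\,b(\ell)\big)\,d\ell
=1+v\int_{\{x>0,\ p>0\}}\frac{p'^2}{p}=1+\frac{vJ(p)}2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{char}]
Assume (i), and fix $\theta$ and $q$. By concavity there is $b\in\R$ with $\Psi(\theta+aq)\le\Psi(\theta)+ab+\sigma^2a^2/2$ for all $a$. Therefore
\[
D_\theta(x)\ge\sup_a\big[a\ip qx-\Psi(\theta+aq)+\Psi(\theta)\big]\ge\frac{(\ip qx-b)^2}{2\sigma^2}.
\]
By Lemma~\ref{env} with $v=\alpha\sigma^2$, the log-concave kernel $p(y-\ip qx)$ has $\Lambda_\alpha\le\alpha\sigma^2J(p)/2$. Theorem~\ref{comp} gives (ii) and the final claim. Clearly (ii) implies (iii).

Assume (iii). We construct $\Psi$ as the value of a martingale game, in the manner of Pisier's renorming theorem \cite{Pisier} and its use in online learning \cite{SST}. Let $G_1,G_2,\ldots$ be independent standard Gaussians. A \emph{strategy} consists of a length $k\ge0$ and of choices $(a_t,q_t)\in[0,\infty)\times\Q$, each a measurable function of $G^{t-1}$ with finitely many values. With $H=\sum_ta_tG_tq_t$, its payoff is
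\[
V(\theta)=\E\Big[\psi(\theta+H)-\frac{\sigma^2}2\sum_ta_t^2\Big].
\]

We claim that $V(0)\le0$. By continuity we may assume that all $a_t$ are positive. Consider the analyst who asks $q_t$ with Gaussian noise of standard deviation $\alpha/a_t$, and passes $G_t=a_tY_t/\alpha$ to the strategy. Given $X=x$, the density of these variables with respect to the standard Gaussian law is
\[
\exp\Big(\frac{\ip Hx}\alpha-\frac1{2\alpha^2}\sum_ta_t^2\ip{q_t}x^2\Big)\ge\exp\Big(\frac{\ip Hx}\alpha-\frac C{\alpha^2}\Big),
\]
where $C$ does not depend on $\alpha$. The cost of round $t$ is $\sigma^2a_t^2/(2\alpha)$. Thus \eqref{pathwise} and Jensen's inequality give
\[
1\ge\E\exp\Big(\frac1\alpha\Big[\psi(H)-\frac{\sigma^2}2\sum_ta_t^2\Big]-\frac C{\alpha^2}\Big)\ge\exp\Big(\frac{V(0)}\alpha-\frac C{\alpha^2}\Big),
\]
with the expectation under the standard Gaussian law. So $V(0)\le C/\alpha$, and the claim follows as $\alpha\to\infty$.

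Let $\Psi$ be the supremum of all payoffs. The empty strategy gives $\Psi\ge\psi$, and the claim gives $\Psi(0)=0$. Every payoff is convex, with Lipschitz constant at most $\max_{x\in\C}|x|$. Hence $\Psi$ is a Lipschitz majorant.

Now play $(r,q)$ in the first round. Split a long interval into short cells. If $G_1$ falls in a cell, continue with a strategy that is nearly optimal at $\theta+rgq$, where $g$ is the midpoint of the cell; otherwise stop. Unused rounds are filled with $a_t=0$. Refining the cells and enlarging the interval, the common Lipschitz bound gives
\[
\E\Psi(\theta+rG_1q)-\sigma^2r^2/2\le\Psi(\theta).
\]
The function $h(a)=\Psi(\theta+aq)-\sigma^2a^2/2$ therefore satisfies $\E h(a+rG_1)\le h(a)$ for all $a$ and all $r\ge0$. Its Gaussian smoothings have the same property, so letting $r\to0$ shows that their second derivatives are nonpositive. Their limit $h$ is concave, which proves (i).
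\end{proof}

For example, if $\E e^{\ip\theta{X-\E X}}\le e^{\sigma^2|\theta|^2/2}$ for all $\theta$, then (i) holds for the unit ball with a quadratic majorant. Our main example is the subject of the next section.

\section{Applications}
Let $X=\nu$ have effective size $m$ around $P$, and let $\C$ be the probability simplex on $\Z$. Condition \eqref{eff} says that $\Psi(\theta)=m\log Pe^{\theta/m}$ is a majorant. For this choice, $D_\theta(\nu)=mD(\nu\|\mu)$, where $\mu\propto Pe^{\theta/m}$ and $D$ is the Kullback--Leibler divergence. Thus
\begin{equation}\label{klcost}
\Lambda_\alpha(K)=\sup_\mu\log\int\sup_\nu K(y|\nu)\,e^{-\lambda D(\nu\|\mu)}\,dy,\qquad\lambda=\frac m\alpha,
\end{equation}
with $\mu$ running over the distributions that have the same support as $P$.

\begin{remark}
When $K$ is normalized and $m$ is an integer, \eqref{klcost} is itself expressed by Sibson's information. Run $K$ on the empirical distribution of $\ell m$ i.i.d.\ samples from $\mu$. By \eqref{normbound}, the $L^{\ell\alpha}$ norm of $K(y|\cdot)$ is at most the integrand in \eqref{klcost}. By the method of types, it converges to that integrand as $\ell\to\infty$. Fatou's lemma then gives $\Lambda_\alpha(K)=\sup_{\mu,\ell}(1-\frac1{\ell\alpha})I_{\ell\alpha}$. The quantity that composes is therefore Sibson's information with sample size and order increased in proportion.
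\end{remark}

\begin{corollary}\label{costs}
Let $\nu$ have effective size $m$. The following algorithms have at most the stated costs.
\begin{enumerate}
\item[(a)] A statistical query $\nu q$ plus noise with an admissible density $p$: cost $\alpha J(p)/(8m)$.
\item[(b)] The average $\nu g$ of a function with values in a Euclidean unit ball of any dimension, plus $\mathcal N(0,\tau^2I)$ noise: cost $\alpha/(2m\tau^2)$.
\item[(c)] A normalized log-concave kernel with $K(y|\nu)\le e^{\beta\,\mathrm{TV}(\nu,\mu)}K(y|\mu)$ for all $y,\nu,\mu$: cost $\alpha\beta^2/(8m)$.
\item[(d)] Any algorithm on $\Z$ with maximal leakage $\mathcal L$, applied to one point drawn from $\nu$: cost $\alpha e^{\mathcal L}/m$.
\end{enumerate}
Consider an adaptive sequence of such algorithms, together with arbitrary ones charged their maximal leakage, whose total cost is always at most $c$. Then $I_\alpha(S;Y^k)\le\gamma c$. A test chosen from the outputs, among tests of level $\delta_0$ under the law of $S$, rejects with probability at most $e^c\delta_0^{1/\gamma}$.
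\end{corollary}
\begin{proof}
(a) The second derivative of $\Psi$ in the direction $q$ is $\operatorname{Var}_\mu(q)/m\le1/(4m)$. The first part of the proof of Theorem~\ref{char} applies with $\sigma^2=1/(4m)$.

(b) Let $G$ be a standard Gaussian vector, $b_\nu=\nu g/\tau$, and
\[
F(x)=\sup_\nu\big[\ip x{b_\nu}-\lambda D(\nu\|\mu)\big]=\lambda\log\mu\, e^{\ip xg/(\lambda\tau)}.
\]
The integral in \eqref{klcost} equals $\E\exp\sup_\nu[\ip G{b_\nu}-|b_\nu|^2/2-\lambda D(\nu\|\mu)]$. Since $\ip Gb-|b|^2/2\le\ip xb+|G-x|^2/2$ for all $x$, it is at most $\E\exp\inf_x[F(x)+|G-x|^2/2]$. For Lipschitz $F$, this is at most $e^{\E F(G)}$ by the dual form of Talagrand's transportation inequality \cite{BG}. Jensen's inequality gives $\E F(G)\le1/(2\lambda\tau^2)$.

(c) Pinsker's inequality bounds the integrand by $K(y|\mu)\sup_ue^{\beta u-2\lambda u^2}=K(y|\mu)e^{\beta^2/(8\lambda)}$.

(d) Let $W_y(z)$ be the density of the algorithm and $\bar W_y=\max_zW_y(z)$. The kernel $K(y|\nu)=\nu W_y$ is linear, hence log-concave. Put $h=|\sqrt\nu-\sqrt\mu|$, so that $h^2\le D(\nu\|\mu)$. The triangle and Cauchy--Schwarz inequalities give
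\[
\nu W_y\le\Big(\sqrt{\mu W_y}+h\sqrt{\bar W_y}\Big)^2\le\Big(\mu W_y+\frac{\bar W_y}\lambda\Big)(1+\lambda h^2).
\]
The integral in \eqref{klcost} is thus at most $1+e^{\mathcal L}/\lambda$.

The final statements follow from Theorem~\ref{comp} and \eqref{egi}.
\end{proof}

Part (b) covers full-batch noisy gradient descent with clipped gradients, with no convexity assumption on the loss. Part (c) covers the Gibbs algorithm for losses in $[0,1]$ at inverse temperature $\beta/2$. On $n$ i.i.d.\ samples, the algorithms in (c) are $\varepsilon_t$-differentially private with $\varepsilon_t=\beta_t/n$, and we obtain $I_2\le\frac n2\sum_t\varepsilon_t^2$. The route through approximate privacy and max-information \cite{RRST} multiplies this quantity by a logarithm of the failure probability.

Part (d), applied to $w$-tuples, covers the subsampling queries of Blanc \cite{Blanc}. Suppose that $k$ adaptively chosen functions, each with at most $r$ values, are evaluated on random subsamples of size $w$. Then $I_2\le4kr/\lfloor n/w\rfloor$. Blanc's bound $4kw(r-1)/n$ is for Shannon's information, and he obtains logarithmic dependence on the failure probability only in special cases. The bound on $I_2$ gives it for every $w$ and every test.

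\begin{corollary}\label{upper}
Let $\nu$ have effective size $m$ around $P$. There is a noise density, depending only on $k$ and $m$, such that the answers $a_t=\nu q_t+\xi_t$ to any $k$ adaptive statistical queries satisfy, for every $\delta\in(0,1)$ and with probability at least $1-\delta$,
\begin{equation}\label{acc}
\max_{t\le k}|a_t-Pq_t|\le\sqrt{\frac{2\pi\sqrt k}m}+\sqrt{\frac{\log(2k/\delta^2)}{2m}} .
\end{equation}
In particular, $m=O((\sqrt k+\log(1/\delta))/\eta^2)$ suffices for $(\eta,\delta)$-accuracy.
\end{corollary}
\begin{proof}
Let $\tau^2=\pi\sqrt k/(2m)$. Use $p(y)=\tau^{-1}\cos^2(\pi y/(2\tau))$ on $[-\tau,\tau]$, the classical minimizer of Fisher information on an interval. It is admissible and $J(p)=\pi^2/\tau^2$. Corollary~\ref{costs}(a) gives $I_2(S;Y^k)\le kJ(p)/(2m)=\pi\sqrt k$.

A fixed transcript determines all the queries. For those fixed queries, \eqref{eff} and Hoeffding's lemma bound the probability of $\max_t|\nu q_t-Pq_t|>x$ by $2ke^{-2mx^2}$. By \eqref{egi}, the probability of this event in the interaction is at most $\delta$ when $2mx^2=\pi\sqrt k+\log(2k/\delta^2)$. Outside it the error is at most $x+\tau$, which is bounded by the right side of \eqref{acc}.
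\end{proof}

For instance, $m=10^6$ supports $2\cdot10^6$ adaptive queries with $\eta=0.1$ and $\delta=10^{-9}$. Bounded noise was used for independent samples by Dagan and Kur \cite{DK}. Table~\ref{comparison} compares the bounds. On independent samples, the mechanism of \cite{Grib} has the better dependence on $\eta$.

\begin{remark}
Corollary~\ref{upper} cannot come from a transfer theorem for approximate privacy. Following \cite{RRST}, let $S$ be a uniform word of a Reed--Solomon code of length $n$ and dimension $n/2$ over a large field. Any $n/2$ symbols are independent, so the effective size is $n/2$. Consider the algorithm that outputs the nearest codeword whenever its distance, plus Laplace noise of scale $1/\varepsilon$, is below $n/8$. It is $(\varepsilon,e^{-\Omega(\varepsilon n)})$-differentially private, and it outputs all of $S$ with high probability.
\end{remark}

\begin{table}[t]
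\centering
\caption{Sample sizes for $k$ adaptive statistical queries, up to constants}
\label{comparison}
\begin{tabular}{lll}
\toprule
Method & Data & Sufficient (effective) size\\
\midrule
Differential privacy \cite{DK} & i.i.d. & $\sqrt{k\log(1/\eta\delta)}/\eta^2$, for $\eta\delta$ not too small\\
Mutual information \cite{FS} & i.i.d. & $\sqrt k\operatorname{polylog}(k)\operatorname{poly}(1/\delta)/\eta^2$\\
Privacy with reweighting \cite{Grib} & i.i.d. & $(\sqrt k/\eta+1/\eta^2)\operatorname{polylog}(k/\eta\delta)$\\
Maximal leakage \cite{ITW}, rounded answers & condition \eqref{eff} & $(k\log(1/\eta)+\log(1/\delta))/\eta^2$\\
Sibson's information (Corollary~\ref{upper}) & condition \eqref{eff} & $(\sqrt k+\log(1/\delta))/\eta^2$\\
\bottomrule
\end{tabular}
\end{table}

\section{A Matching Lower Bound}
Lower bounds of order $\sqrt k/\eta^2$, up to logarithms, are known for mechanisms that keep the empirical means of the queries accurate \cite{NSSSU}. By \cite{Grib}, they do not extend to all mechanisms on independent samples. We show that dependent pairs are enough to restore this order for all mechanisms.

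Let $n^*(k,\eta,\delta,w)$ be the least $n$ with the following property: on every finite domain, some mechanism is $(\eta,\delta)$-accurate for $k$ queries under every $w$-clustered law of $n$ samples. The mechanism is not told the clusters and may be computationally unbounded.

\begin{theorem}\label{tight}
For integers $k\ge1$ and $w\ge2$, and for $0<\eta\le1/200$ and $0<\delta\le1/100$,
\[
n^*(k,\eta,\delta,w)=\Theta\left(w\,\frac{\sqrt k+\log(1/\delta)}{\eta^2}\right),
\]
with absolute implied constants.
\end{theorem}

The main step is the case of pairs. Its masks come from Hardt and Ullman \cite{HU}, and its tracing rounds from \cite{SU,NSSSU}. The new ingredient is the last query, which moves the traced information from each point to its hidden partner.

\begin{lemma}\label{pairs}
There is an absolute constant $c>0$ such that the following holds. If $k\ge1$, $\eta\le1/200$ and $r\le c\sqrt k/\eta^2$, then on some finite domain no mechanism is $(\eta,1/100)$-accurate for $k+1$ queries under all $2$-clustered laws of $2r$ samples.
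\end{lemma}
\begin{proof}
Suppose that such a mechanism exists. We choose the data law at random; accuracy also holds on average over this choice. All $o(1)$ terms refer to $N\to\infty$ with $k,\eta,r$ fixed, and are uniform over mechanisms.

\emph{The data.}
Let $U,V$ be disjoint sets of $N$ names, and let $\Z=(U\cup V)\times\{0,1\}^{k+1}$. Independently draw a uniform key $\kappa(u)\in\{0,1\}^{k+1}$ for every name, a uniform bijection $\varphi:U\to V$, and a uniform perfect matching of the $2r$ positions. Let $P$ be uniform on the $2N$ points $(u,\kappa(u))$. For each matched pair of positions, draw $u\in U$ uniformly and place the points named $u$ and $\varphi(u)$ there in random order. Given the keys, the bijection and the matching, this sample is $2$-clustered with marginals $P$. We condition on the $r$ draws being distinct, which changes probabilities by $o(1)$. Let $U_0\subset U$ be their set.

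The analyst knows $\kappa$ and $\varphi$. To assign bits $x_t(u)$ to the names in round $t$, it asks
\[
q_t(u,\kappa')=x_t(u)\oplus\kappa_t(u)\oplus\kappa'_t .
\]
Then $Pq_t$ is the average of the assigned bits. For names outside the sample, the bits $x_t(u)\oplus\kappa_t(u)$ are fresh and uniform, so they can be counted among the mechanism's coins. The mechanism therefore learns only the bits assigned to its own sample.

\emph{Tracing rounds.}
Every $u\in U$ has a score $s(u)$, initially zero, and is \emph{active} while $|s(u)|<50\eta\sqrt k$. In round $t\le k$, let $\rho_t$ be the active fraction of $U$ and draw $p_t$ uniformly from $[0,1]$. Assign independent Bernoulli$(p_t)$ bits to the active names, and zero to all other names. Given the answer $a_t$, put $\hat p_t=2a_t/\max\{\rho_t,1/2\}$. Let $e_t$ be $\hat p_t-p_t$ clipped to $[-5\eta,5\eta]$, and add $e_t(x_t(u)-p_t)$ to each active score. All scores stay at most $L=55\eta\sqrt k$ in absolute value.

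For $u\notin U_0$, the bit $x_t(u)$ is independent of $e_t$ given $p_t$ and the past. The scores of these names are thus orthogonal martingales, with second moments at most $25\eta^2k/4$. This has two consequences. First,
\begin{equation}\label{centered}
\frac1N\sum_{u\in U}s(u)\to0\quad\text{in probability.}
\end{equation}
Second, each of these names becomes inactive with probability at most $1/400$, so $\Pb(\min_t\rho_t<1/2)\le1/200+o(1)$. Also, $Pq_t-\rho_tp_t/2\to0$ in probability. By accuracy, the event $B_t=\{|\hat p_t-p_t|\ge5\eta\}$ has probability at most $1/100+1/200+o(1)\le1/60$.

Let $\zeta_t$ be the increment of $\sum_{u\in U_0}s(u)$ in round $t$. Condition on the sample, the mechanism's coins and the earlier rounds, and denote this conditioning by a subscript $t$. The function $h(p)=\E_t[e_t\mid p_t=p]$ is Lipschitz. Differentiating the Bernoulli weights and the clipped term gives, for almost every $p$,
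\[
p(1-p)h'(p)=\E_t[\zeta_t\mid p_t=p]-p(1-p)\,\Pb_t(B_t^c\mid p_t=p).
\]
Integrating by parts over $[0,1]$,
\[
\E_t\zeta_t=\E_t\big[p_t(1-p_t)\mathbf 1_{B_t^c}\big]+\int_0^1(2p-1)h(p)\,dp
\ge\frac16-\frac14\Pb_t(B_t)-5\eta .
\]
By Markov's inequality, $\sum_t\Pb_t(B_t)\le k/6$ with probability at least $9/10$. On that event $\sum_t\E_t\zeta_t\ge k/10$. Moreover $\E_t\zeta_t^2\le25\eta^2r/4$, so Chebyshev's inequality bounds the probability of $\sum_t(\zeta_t-\E_t\zeta_t)<-k/20$ by $2500\eta^2r/k\le2500c$. Hence
\begin{equation}\label{traced}
\sum_{u\in U_0}s(u)\ge\frac k{20}\qquad\text{with probability at least }\frac9{10}-2500c .
\end{equation}

\emph{The last query.}
Draw a uniform bit $\omega$ and a uniform $p\in[0,1]$. Independently for each $u\in U$, mark $u$ with probability $1/4$ and draw a bit $b(u)$ with mean $\frac12+\frac{s(u)}{2L}$. Assign to the partner $\varphi(u)$ the bit $b(u)\oplus\omega$ if $u$ is marked, and a fresh Bernoulli$(p)$ bit otherwise. Assign zero to all of $U$. By \eqref{centered},
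\begin{equation}\label{lastmean}
Pq_{k+1}-\Big(\frac1{16}+\frac38p\Big)\to0\quad\text{in probability.}
\end{equation}
Let $r'$ be the number of unmarked names in $U_0$, and let $R$ be the number of ones assigned to their partners. For $j\in\{0,1\}$, let $A_j$ be the sum of $b(u)\oplus j$ over the marked $u\in U_0$. The sample receives $T=A_\omega+R$ ones in total.

Consider an observer who knows the sample, the tracing rounds, the marks, the bits $b(u)$, and everything the mechanism sees and says. We bound its probability of guessing $\omega$ in two ways.

The tracing rounds do not use $\varphi$. Because the matching is uniform, the restriction of $\varphi$ to $U_0$ is, given the sample and those rounds, a uniform bijection onto the sampled names in $V$. The $T$ ones are therefore placed uniformly among these names, and only $T$ carries information about $\omega$. Since $p$ is uniform, $R$ is uniform on $\{0,\ldots,r'\}$. The two conditional laws of $T$ are at total variation distance at most $|A_0-A_1|/(r'+1)\le(r-r')/(r'+1)$. As $r'$ is binomial with parameters $r$ and $3/4$, we have $\E[(r+1)/(r'+1)]\le4/3$. The observer thus succeeds with probability at most
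\begin{equation}\label{guess}
\frac12+\frac12\,\E\,\frac{r-r'}{r'+1}\le\frac23 .
\end{equation}

On the other hand, let $\hat p=\frac83(a_{k+1}-\frac1{16})$. By accuracy and \eqref{lastmean}, $|\hat p-p|\le3\eta$ except with probability $1/100+o(1)$. By Chebyshev's inequality, $|R-r'p|\le10\sqrt r$ except with probability $1/400$. On these events,
\[
|T-r'\hat p-A_\omega|\le3\eta r+10\sqrt r .
\]
Given the scores, $A_0-A_1$ has mean $\sum_{u\in U_0}s(u)/(4L)$ and variance at most $r/4$. So on the event \eqref{traced}, except with probability $1/400$,
\[
A_0-A_1\ge\frac{\sqrt k}{4400\,\eta}-10\sqrt r .
\]
The assumption on $r$ gives $\eta r\le c\sqrt k/\eta$ and $\sqrt r\le\sqrt c\,\sqrt k/\eta$. For a small enough absolute $c$, it follows that $A_0-A_1>2(3\eta r+10\sqrt r)$. The observer then recovers $\omega$ by choosing the $A_j$ nearest to $T-r'\hat p$. It succeeds with probability at least $0.885-2500c-o(1)$, which contradicts \eqref{guess} for small $c$ and large $N$.
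\end{proof}

\begin{proof}[Proof of Theorem~\ref{tight}]
The upper bound is Corollary~\ref{upper} with $m=n/w$.

For the lower bound, take an accurate mechanism for $n$ samples and put $r=\lceil n/(2\lfloor w/2\rfloor)\rceil$. Given a $2$-clustered sample of size $2r$, repeat each point $\lfloor w/2\rfloor$ times and keep the first $n$ entries. The result is $w$-clustered, so we obtain an accurate mechanism for $2$-clustered samples of size $2r$.

One answer of this mechanism distinguishes $2r$ i.i.d.\ Bernoulli$(\frac12+2\eta)$ samples from Bernoulli$(\frac12-2\eta)$ samples, with both error probabilities at most $\delta$. The divergence between the two laws is at most $66r\eta^2$. The Bretagnolle--Huber inequality gives $2\delta\ge\frac12e^{-66r\eta^2}$, that is,
\[
r\ge\frac{\log(1/(4\delta))}{66\eta^2}.
\]
This suffices when $k=1$. When $k\ge2$, Lemma~\ref{pairs} also gives $r>c\sqrt{k-1}/\eta^2$. Finally, $r\ge2$, so $n>2(r-1)\lfloor w/2\rfloor\ge rw/3$.
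\end{proof}

\end{document}
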